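# The Price of Open-Loop Transfer: A Tile Hierarchy Theorem for Analog In-memory Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tile analog training compensates for coarse, asymmetric devices by passing gradient information through a cascade of crossbar tiles. It uses no per-weight digital buffer and never verifies a write. We determine how much such open-loop cascades can achieve on saturating devices, at the level of individual pulses. Let $\nu$ be the ratio of the stochastic gradient scale to the strong convexity constant. With $N$ additional tiles, the optimal number of training rounds for a fixed accuracy is $\exp(\Theta(\nu^{1/N}))$, whereas digital SGD needs $O(\nu^2)$. The lower bound allows arbitrary transfer rules, arbitrary schedules and continuous conductances. The matching algorithm needs only one-bit reads, and it runs on four-state soft-bounds devices with unknown response.

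We also prove two exponential separations in the number of tiles required for polynomial-time training. Against noise, open-loop training needs $\tilde\Theta(\log\nu)$ tiles, while closed-loop training needs $O(\log\log\nu)$. For accuracy $\epsilon$ under write noise, $\tilde\Theta(\log(1/\epsilon))$ open-loop tiles are needed if only the main tile enters the forward pass, while $O(\log\log(1/\epsilon))$ suffice with a composite weight.

## 1 Introduction

Analog in-memory computing (AIMC) stores the weights of a model as conductances and multiplies by them where they are stored. Training on this hardware means solving

$$W^*:=\arg\min_{W\in\mathbb R^D} f(W) \tag{1}$$

when a conductance can be changed only by sending it pulses. On the standard soft-bounds device, a pulse of polarity $s\in\{\pm1\}$ acts as

$$w\ \longmapsto\ w+\Delta\,(s-w),\qquad w\in[-1,1]. \tag{2}$$

The quantity $2/\Delta$ is called the number of conductance states, and it can be as small as four.

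Li et al. (2025) proposed to train on such devices with $N+1$ tiles and the composite weight $\overline W=\sum_{n=0}^N\gamma^nW^{(n)}$. Gradients are pulsed into tile $N$, and each tile drives the next one toward tile $0$. The scheme is attractive because it is *open-loop*: no tile is read in order to correct its own update, and no weight has a digital accumulator.

The limits of this architecture have not been known. Counting states does not reveal them, because the conductances reachable under (2) are dense in $[-1,1]$. Indeed, we show that two four-state tiles already have no error floor. The limit is on training time.

### 1.1 Main results

Let $\sigma$ bound the entries of the stochastic gradient, let $\mu$ be the strong convexity constant, and put $\nu:=\sigma/\mu$. Projected digital SGD reaches squared error $O(\nu^2/T)$ per weight after $T$ steps (Rakhlin et al., 2012).

**Q1)** *What is the best that any open-loop algorithm can do with $N$ additional tiles?*

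On a fixed device, reaching a fixed accuracy takes

$$T=\exp\big(\Theta(\nu^{1/N})\big)$$

rounds. Every further tile therefore gives a superpolynomial speedup, and no fixed number of tiles gives polynomial time.

**Q2)** *Does it matter that the additional tiles take part in the forward pass?*

It changes the number of tiles exponentially. A tile in the forward pass can signal to the start of the cascade through the gradient, and this can replace read-back. The signal must first be recovered from the gradient noise, so it helps with precision but not with noise. Table 1 gives the counts.

| Architecture | $\nu\to\infty$, $\epsilon$ fixed | $\epsilon\to0$, $\nu$ fixed |
|---|---|---|
| Open loop, $\overline W=W^{(0)}$ | $\tilde\Theta(\log\nu)$ | $\tilde\Theta(\log(1/\epsilon))$ |
| Open loop, composite weight | $\tilde\Theta(\log\nu)$ | $O(\log\log(1/\epsilon))$ |
| Closed loop | $O(\log\log\nu)$ | $O(\log\log(1/\epsilon))$ |

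*Table 1: Tiles needed for squared error $\epsilon$ per weight in $\mathrm{poly}(\nu/\epsilon)$ rounds. Here $\tilde\Theta(x)$ means between $\Omega(x/\log x)$ and $O(x)$. The lower bound in the top right entry is for devices with write noise.*

**Our contributions.**

**C1)** We prove that, for any objective, an open-loop cascade cannot distinguish pure noise from a gradient of relative size $o(\log^{-N}T)$ (Theorem 1). This yields lower bounds for all open-loop algorithms (Theorems 2 and 3).

**C2)** We give a matching algorithm for smooth strongly convex objectives in any dimension (Theorem 4 and Corollary 1). It needs no calibrated symmetric point and no assumption that the iterates avoid saturation.

**C3)** We show that a composite weight lets an open-loop cascade simulate a closed-loop one. The error reachable in polynomial time then decays doubly exponentially in the number of tiles (Theorem 5).

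### 1.2 Related works

**Gradient-based training on AIMC hardware.** Pulsed gradient updates are due to Gokmen and Vlasov (2016). Tiki-Taka (Gokmen and Haensch, 2020) adds one open-loop tile, and its successors add a digital buffer and random sign flips, or chopping (Gokmen, 2021; Rasch et al., 2024). Wu et al. (2024) prove an error floor for Analog SGD. For arbitrarily fine updates, Wu et al. (2026a) prove an $\tilde O(1/T)$ rate with two tiles, together with a lower bound that is polynomial in a hardware condition number. Wu et al. (2026b) argue from experiments that accumulation should stay digital because sample gradients largely cancel. In our hard instances, their cancellation factor $\mathbb E|g|/|\mathbb Eg|$ is at least of order $\nu$.

**The coin problem and bounded-depth circuits.** Our tools come from the study of detecting a small bias in a coin.

- Bounding the detectable bias by random restrictions follows Brody and Verbin (2010) and Cohen et al. (2014).
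- Lemma 3 is a variant of Kumar's (2023) extension of the switching lemma of Håstad (1986). We prove it by Razborov's (1995) encoding.
- Our amplifier adapts the formulas of Valiant (1984), O'Donnell and Wimmer (2007), and Amano (2009). Evaluating such formulas with few states is also standard; see Braverman et al. (2021).
- Knorozova and Ronca (2024) study qualitative limits of acyclic recurrent cascades through formal languages.

**Contribution relative to prior works.** The closest work is Li et al. (2025). They prove a lower bound for single-tile Analog SGD, and an error bound $O(\gamma^{2N/3}(\sigma\Delta)^{2/3})$ for their method after about $\gamma^{-2N}$ gradients. Their analysis keeps the iterates away from saturation and enlarges the weight range by a factor that grows as $\gamma^{-N/4}$. We keep the device and the range fixed, and we optimize over all algorithms. Theorem 2 shows that a polynomial guarantee with fixed $N$ is then impossible. The new step is to show that one analog tile has the power of one layer of a bounded-depth circuit, despite its continuous state and the feedback through the gradient.

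## 2 Training Dynamics of Open-Loop Cascades

Each of the $D$ weights has one *cell* on each tile $0,\dots,N$, where $N\ge1$. The initial conductances are fixed and do not depend on $f$. The forward pass uses

$$\overline W=\sum_{n=0}^N\gamma_nW^{(n)},\qquad \sum_{n=0}^N|\gamma_n|\le2, \tag{3}$$

with gains chosen by the algorithm. We measure $\mathrm{Err}:=\frac1D\mathbb E\|\overline W_T-W^*\|^2$. Logarithms are natural unless marked. The constants $c,C>0$ are absolute, and $C_\delta$ depends only on the parameter $\delta$ below.

**Assumption 1 (Objective and noise).** The function $f$ is $L$-smooth and $\mu$-strongly convex, with $W^*\in[-\frac12,\frac12]^D$. At each $W\in[-2,2]^D$, the oracle returns a fresh sample $g$ with $\mathbb Eg=\nabla f(W)$ and $\|g\|_\infty\le\sigma$.

We write $\kappa:=L/\mu$. The assumption forces $\nu\ge2$.

**Assumption 2 (Pulse response).** Each pulse draws an independent pair of maps $\phi_\pm:[-1,1]\to[-1,1]$ and applies the one that matches its polarity. The law of the pair may be unknown and may depend on the cell. For some $\delta\in(0,\frac12]$:

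- (a) both maps are $(1-\delta)$-Lipschitz;
- (b) $\phi_\pm(\pm1)=\pm1$ and $\phi_+(-1)\le0\le\phi_-(1)$.

Device (2) qualifies for any deterministic or random $\Delta\in[\delta,\frac12]$, so four states are enough.

**Assumption 3 (Reads).** A read of a cell returns a random value whose law depends on the conductance.

- (a) For some $\Lambda\ge1$, the laws at $w$ and $w'$ are within $\Lambda|w-w'|$ in total variation.
- (b) A read distinguishes $w\ge\frac12$ from $w\le-\frac12$ without error.

Part (a) holds under Gaussian or uniform read noise. It also holds without read noise if the value is converted to stochastic pulses with probability proportional to $|w|$. The lower bounds use only the parts (a), and they depend on $\Lambda$ only through $\log\Lambda$.

**Definition 1 (Open-loop algorithm).** The algorithm holds a random seed. In round $t$ it draws $g_t$ at $\overline W_{t-1}$, reads the cells, and sends each cell a finite, possibly empty, train of pulses. The train for weight $i$ on tile $n$ has the form

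$$P^{(n)}_{t,i}=\Psi^{(n)}_{t,i}\big(\text{seed},\ g_{t,i},\ \text{current reads of weight } i\text{ on tiles } n+1,\dots,N\big), \tag{4}$$

where the measurable maps $\Psi^{(n)}_{t,i}$ are arbitrary. A *closed-loop* algorithm may use the reads of weight $i$ on all tiles. Algorithms may know $\mu,L,\sigma$ and $\delta$.

Rule (4) covers Tiki-Taka and the residual learning recursion of Li et al. (2025). It also covers any added thresholds, chopping, scheduled resets, skip connections and learning-rate schedules.

**Open-loop cascades miss faint gradients.** Set

$$m:=\big\lceil\delta^{-1}\log(400\Lambda NT^2)\big\rceil,\qquad A:=256\,m .$$

Call weight $i$ *$\beta$-faint* relative to a law $Q$ if, at every query $W$, the law of $g_i$ has a density $1+u_W$ with respect to $Q$, where $|u_W|\le\beta$. Let $Y_i$ be the final composite value of weight $i$ when its gradients are replaced by independent samples from $Q$. The law of $Y_i$ does not depend on the objective.

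**Theorem 1 (Insensitivity to faint gradients).** *Consider any objective, convex or not, and any open-loop algorithm. If weight $i$ is $\beta$-faint, then for every integer $j\ge1$ there is a coupling with*

$$\Pr\Big(\big|[\overline W_T]_i-Y_i\big|>4(1-\delta)^j\Big)\le32(N+1)\,j\,\beta A^N+\frac{3}{200T}.$$

A cell remembers essentially only its last $m$ trains, however long ago they arrived. The proof shows that such a memory raises the sensitivity to the gradient by at most a factor $O(m)$.

For $\nu\ge3$, consider the two perfectly conditioned problems

$$f_\pm(W):=\frac\mu2\big\|W\mp\tfrac12\mathbf 1\big\|^2, \tag{5}$$

with unbiased gradients whose entries are independent and lie in $\{\pm\sigma\}$.

**Theorem 2 (Lower bound for all open-loop algorithms).** *If $\nu\ge1400(N+1)A^N/\delta$, then every open-loop algorithm has $\mathrm{Err}\ge1/64$ on $f_+$ or on $f_-$. Hence a smaller error on both requires*

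$$\log(2\Lambda NT)\ \ge\ c\,\delta\,(\delta\nu)^{1/N}.$$

If the additional tiles are left out of the forward pass, high accuracy is expensive even at low noise.

**Theorem 3 (Lower bound without a composite weight).** *Suppose $\overline W=W^{(0)}$, and tile $0$ follows (2) with $\Delta$ uniform on $[\delta,2\delta]$, where $\delta\le\frac14$. Then for every $\nu\ge3$, every open-loop algorithm has, on $f_+$ or on $f_-$,*

$$\mathrm{Err}\ \ge\ \frac1{1600}\min\Big\{\frac\delta4,\ \frac{\nu}{A^{N+1}}\Big\}^2 .$$

Theorems 1–3 are proved in Appendices A and B.

## 3 Multi-tile Amplification on Non-Ideal Hardware

Our algorithm uses the additional tiles to amplify the gradient signal, and it keeps all the precision in tile $0$. For a target error $\epsilon\in(0,1]$, define

$$r:=\sqrt{\frac{\epsilon}{480\kappa^3}},\qquad \eta:=\frac r\nu,\qquad \ell:=\Big\lceil\delta^{-1}\log\frac{4\kappa}r\Big\rceil,\qquad B:=\frac{9\ell}\eta. \tag{6}$$

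A train of $\ell$ pulses of polarity $s$ brings any cell within $2(1-\delta)^\ell\le r/(2\kappa)\le\frac12$ of $s$. We say that it *sets* the cell if $s=+1$ and *clears* it if $s=-1$. A read tells these two outcomes apart.

### 3.1 A cascade as a bias amplifier

Fix a depth $d$ and a real number $k\ge2$. Let $M:=\lceil ke^k\rceil$, and let $p_0\in(0,1)$ solve $(1-p_0)^M=p_0$. A *test* evaluates a complete $M$-ary tree of NOR gates of depth $d$. Each leaf consumes a fresh sample $X\in[-1,1]$ and takes the value $1$ with probability

$$p_0\Big(1+(-1)^d\,\frac{X-2\eta}2\Big). \tag{7}$$

This lies in $[0,2p_0]$ for $\eta\le\frac12$. The test raises an *alarm* if the root has value $1$.

The tree is evaluated depth first, and all gates of height $a$ share the cell on tile $N+1-a$. To evaluate a gate, clear its cell, evaluate its children in turn, and set the cell whenever a child has value $1$. The gate has value $1$ exactly when its cell remains clear. The schedule is fixed in advance. Tile $N$ responds only to the sample, and every other tile $n$ responds only to tile $n+1$.

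### 3.2 Multi-tile gradient-based update

A *trial* on weight $i$ draws a fair sign $s$ and runs a test on samples $X=-s\,g_i/\sigma$. An alarm is evidence that the weight should move in direction $s$.

> **Algorithm 1 (Open-loop training by amplification).** Use $\overline W=W^{(0)}$, $d=N$ and $k=\max\{2,B^{1/d}\}$. Put
> $$J_2=\Big\lceil\frac2{p_0r^2}\Big\rceil,\qquad J_1=\Big\lceil\frac{2^\ell J_2}{r^2}\Big\rceil,\qquad K=\Big\lceil2\kappa D\log\frac{16\kappa}\epsilon\Big\rceil .$$
> Repeat $K$ times:
> 1. Draw a weight $i$ and an integer $\tau\in\{0,\dots,J_1-1\}$, both uniformly.
> 2. *Search.* Run $\tau$ trials. After each alarm, send $\ell$ pulses with independent fair polarities to $W^{(0)}_i$.
> 3. *Boundary check.* Run $J_2$ trials. After each alarm, send $\ell$ pulses of that trial's polarity $s$ to $W_i^{(0)}$.

**Remark 1.** No write is ever aimed at an interior target. The weight lands at random positions, and it stays much longer at good ones because alarms are rare there.

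### 3.3 Closing the loop through the composite weight

A depth-first evaluation only needs to remember the highest open gate that has seen a $1$. With read-back, this fits in a register of $\lceil\log_2(d+2)\rceil$ cells.

An open-loop register cannot read itself, but a composite weight offers an indirect route. Take $\overline W=W^{(0)}+\frac12W^{(1)}$. Tile $1$ reads one bit about the register and displays it in the forward pass. By strong convexity, this shifts the mean gradient by order $\mu$. An amplifier at the start of the cascade detects the shift and passes the bit to the register. The size of the shift does not depend on $\epsilon$, so this amplifier can be short. Appendix D gives the construction.

## 4 Convergence Theory for Open-Loop Cascades

Assumptions 1–3 hold throughout this section. The first lemma says that each tile amplifies the signal by a factor $k$.

**Lemma 1 (Amplification).** *Let $\eta\in(0,\frac12]$. We have $e^{-2k}\le p_0\le e^{-k}$, and a test takes at most $e^{2kd}$ rounds. On independent samples with mean $x$, its alarm probability is*

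- *at least $p_0$ if $x\ge2\eta$;*
- *at most $p_1:=2p_0\exp(-\eta k^d/3)$ if $x\le\eta$.*

**Lemma 2 (Coordinate minimization).** *Fix all weights except $i$, and let $w^\circ$ minimize $f$ over that weight in $[-1,1]$. If $k^d\ge B$, then from any starting value, steps 2 and 3 end at a value $w$ with $\mathbb E(w-w^\circ)^2\le20r^2$.*

**Theorem 4 (Convergence of Algorithm 1).** *For every $N\ge1$ and $\epsilon\in(0,1]$, Algorithm 1 is open-loop and attains $\mathrm{Err}\le\epsilon/2$ within*

$$T\le D\Big(\frac{2\kappa}\epsilon\Big)^{C/\delta}\exp\Big(4N\max\{2,B^{1/N}\}\Big)$$

*rounds, where $B\le C\delta^{-1}\kappa^{3/2}\,\nu\,\epsilon^{-1/2}\log(2\kappa/\epsilon)$.*

Combining this with Theorem 2 answers Q1.

**Corollary 1 (Tile hierarchy).** *Fix $N$, $D$, $\kappa$, the device and the read mechanism.*

*(a) For fixed $\epsilon<1/64$, the least number of rounds in which an open-loop algorithm can guarantee $\mathrm{Err}\le\epsilon$ is $\exp(\Theta(\nu^{1/N}))$ as $\nu\to\infty$.*

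*(b) The minimax open-loop excess loss $\frac1D\mathbb E[f(\overline W_T)-f(W^*)]$, maximized over $\mu$, is $\Theta(\sigma/\log^NT)$ as $T\to\infty$.*

The last theorem, together with Theorem 3, answers Q2.

**Theorem 5 (The value of feedback).** *For $\epsilon\in(0,1]$, the guarantee $\mathrm{Err}\le\epsilon$ is attained within $(D\kappa\nu/\epsilon)^{C_\delta}$ rounds by*

*(a) a closed-loop algorithm with $N\le\log_2\log(\kappa\nu/\epsilon)+C_\delta$;*

*(b) an open-loop algorithm with $\overline W=W^{(0)}+\frac12W^{(1)}$ and*

$$N\le\log_2\nu+2\log_2\log(D\kappa\nu/\epsilon)+C_\delta .$$

The upper bounds in Table 1 follow from Theorem 5 and from Theorem 4 with $N=\lceil\log_2B\rceil$. The lower bounds follow from Theorems 2 and 3, since $A=O(\log(N\nu/\epsilon))$ when $T=\mathrm{poly}(\nu/\epsilon)$. The proofs for this section are in Appendices C and D.

## 5 Conclusions and Limitations

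On a fixed saturating device, each open-loop tile improves the smallest detectable gradient by a factor $\Theta(\log T)$. With a composite weight, the tile count is driven mainly by gradient noise, and high precision adds few tiles.

The results are asymptotic and the constants are large. We have not matched the dependence on $\delta$, and Theorems 3 and 4 differ by one tile in the exponent. The algorithms update one weight at a time and use saturating resets. They serve to establish tightness, and we have not tested them in simulation. Their arbitrary accuracy relies on the dense set of reachable conductances in Assumption 2. The lower bounds do not cover non-contracting devices, digital buffers, loss-driven schedules, or rules that borrow the cells of other weights.

# Supplementary Materials

## A Useful Lemmas

A random restriction $\rho\sim\mathcal R_p$ treats the variables $x_1,\dots,x_T\in\{\pm1\}$ independently. Each is left free with probability $p$ and is otherwise fixed to a fair sign. Applying $\mathcal R_p$ and then $\mathcal R_{p'}$ gives $\mathcal R_{pp'}$. The *depth* of a function is the least depth of a decision tree that computes it, so depth $0$ means constant.

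### A.1 A switching lemma for pulse histories

**Lemma 3.** *Let $F_1,F_2,\dots$ be a finite list of functions on $\{\pm1\}^T$, each of depth at most $h\ge1$, with values in a set containing a blank symbol. Let $H(x)$ list the first $j$ pairs $(t,F_t(x))$ with $F_t(x)$ not blank, or all such pairs if there are fewer. For $p\le\frac12$ and integers $q\ge1$,*

$$\Pr_{\rho\sim\mathcal R_p}\big(\mathrm{depth}(H|_\rho)\ge q\big)\le\binom{j+q-1}{q}(16ph)^q .$$

*Proof.* Write each path to a non-blank leaf as a conjunction of at most $h$ literals, called a term. List the terms in order of $t$. An input satisfies at most one term from each tree, so the first $j$ satisfied terms determine $H$.

The following scan computes $H|_\rho$. Start from the partial assignment $\rho$. Visit the next term that the current assignment does not falsify, and query its unassigned variables. Count a hit if the term is satisfied. Stop after $j$ hits or at the end of the list.

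Suppose $H|_\rho$ has depth at least $q$. Choose an execution with at least $q$ queries, and cut it after the $q$-th. Let $C_1,\dots,C_z$ be the visited terms, and let $V_a$ be the set of variables queried in $C_a$. If $V_a$ is empty, then $C_a$ is a hit, so at most $j-1$ of these sets are empty. Extend $\rho$ to $\rho^*$ by assigning each $V_a$ as $C_a$ demands. For each of the $q$ queries, record:

- its position within its term, and its answer;
- whether it is the last query made in that term;
- the number of visited terms with empty $V_a$ since the previous query, or since the start.

The last items are $q$ nonnegative integers with sum at most $j-1$. There are therefore at most $\binom{j+q-1}q(4h)^q$ records.

The record and $\rho^*$ determine $\rho$. Suppose $C_1,\dots,C_{a-1}$ and their sets are known, and overwrite those sets in $\rho^*$ with the recorded answers. The result extends the scan's assignment at that moment, so it falsifies every term skipped between $C_{a-1}$ and $C_a$. By construction it does not falsify $C_a$. This identifies $C_a$, and the record then identifies $V_a$. Freeing all the sets $V_a$ recovers $\rho$.

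Finally, $\Pr(\rho)=\big(\frac{2p}{1-p}\big)^q\Pr(\rho^*)\le(4p)^q\Pr(\rho^*)$. Sum over the records and over $\rho^*$. ∎

### A.2 Reduction of a cascade to decision trees

Fix one weight, drop its index, and put $e_0:=1/(200T)$. Sample the pulse maps in advance, indexed by tile, round and position in the train. Realize each read as a function of the conductance and an independent uniform variable.

Let $H_t^{(n)}$ list the last $m$ nonempty trains sent to tile $n$ before round $t$, together with their rounds. The *truncated conductance* is obtained by applying only these trains, with their own pulse maps, to the initial conductance. By Assumption 2(a), it is within $2(1-\delta)^m$ of the true conductance.

In the *truncated run*, the reads of this weight are taken from the truncated conductances, and nothing else changes. At most $NT$ of these reads are used. By Assumption 3(a), the true and truncated runs can be coupled to coincide except with probability

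$$2\Lambda NT(1-\delta)^m\le e_0 . \tag{8}$$

Suppose now that $g_t$ is selected from two candidates $G_t^+,G_t^-$ by a sign $x_t$. Fix the seed, the pulse maps, the read variables and the candidates, and call these the *auxiliary randomness*. In the truncated run, each train $P^{(n)}_t$ is then a function of $x\in\{\pm1\}^T$.

**Lemma 4.** *Let $p_*:=A^{-(N-1)}/64$. For every value of the auxiliary randomness, with probability at least $1-e_0$ over $\rho\sim\mathcal R_{p_*}$, all trains $P_t^{(n)}|_\rho$ with $0\le n\le N$ and $t\le T$ have depth at most $4m$.*

*Proof.* Put $U_t^{(n)}:=(H_t^{(n)},\dots,H_t^{(N)})$. By (4), $P_t^{(n)}$ is a function of $x_t$ and $U^{(n+1)}_t$. This is where the open-loop property enters. We apply one restriction for each $n=N,\dots,1$, and show that afterwards every $U_t^{(n)}$ has depth at most $4m-2$.

For $n=N$, the trains have depth at most $h=1$, and we use $p=1/64$. For $n<N$, they have depth at most $h=4m$ by induction, and we use $p=1/A$. In both cases $16ph=1/4$.

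Apply Lemma 3 to the trains in reverse time order, with the empty train as the blank. The history $H_t^{(n)}$ has depth at least $2m$ with probability at most

$$\binom{3m-1}{2m}4^{-2m}\le2^{-m}.$$

For $n<N$, also apply Lemma 3 with $j=1$ to the single function $U_t^{(n+1)}$. It has depth at least $2m$ with probability at most $4^{-2m}\le2^{-m}$. If neither event occurs, then $U_t^{(n)}$ has depth at most $4m-2$.

A union bound over $n$ and $t$ gives failure probability at most $2NT2^{-m}\le2NT(1-\delta)^m\le e_0$. The restrictions compose to $\mathcal R_{p_*}$, and every train is a function of $(x_t,U_t^{(1)})$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Put $p':=2\beta/p_*=128\beta A^{N-1}$. If $p'>\frac12$, the claimed bound exceeds $1$. So assume $0<p'\le\frac12$.

**Coupling the gradients.** Draw all candidates $G_t^\pm$ independently from $Q$, and draw $\rho\sim\mathcal R_{2\beta}$ independently of them. Both the training run and the noise run use $x_t=\rho_t$ wherever $\rho$ fixes $x_t$. At a free position, the noise run uses a fair sign. The training run, currently at $W$, uses a sign with mean

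$$\frac{u_W(G_t^+)-u_W(G_t^-)}{2\beta}\in[-1,1].$$

Given the past and the candidates, the training run selects $G^+_t$ with probability $\frac12\big(1+u_W(G_t^+)-u_W(G_t^-)\big)$. Since $\int u_W\,dQ=0$, the selected value has density

$$2\int\tfrac12\big(1+u_W(g)-u_W(g')\big)\,dQ(g')=1+u_W(g),$$

as required. The other entries of the gradient are drawn from their conditional law. Thus both runs use inputs consistent with the same $\rho$, however the queries adapt to the past.

**The final trains agree.** Use truncated runs with the same auxiliary randomness, and write $\rho$ as $\mathcal R_{p_*}$ followed by $\mathcal R_{p'}$. Except with probability $e_0$, Lemma 4 gives depth at most $4m$ after the first part. Apply Lemma 3 with $q=1$ to the second part. The list of the last $j$ nonempty trains on a given tile fails to be constant with probability at most

$$16\,j\,p'\cdot4m=32\,j\,\beta A^N .$$

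If all $N+1$ lists are constant, each cell receives the same last $j$ trains in both runs, with the same pulse maps. If a list has fewer than $j$ entries, it is that cell's whole history. Each cell's final conductances therefore differ by at most $2(1-\delta)^j$. By (3), the composite values differ by at most $4(1-\delta)^j$. Applying (8) to both runs adds $2e_0$ to the failure probability. ∎

### B.2 Proof of Theorem 2

Under both problems (5), every weight is $\beta$-faint with $\beta=2.5/\nu$, relative to the uniform law on $\{\pm\sigma\}$. Take $j=\lceil3/\delta\rceil\le4/\delta$, so that $4(1-\delta)^j\le\frac14$. The failure probability in Theorem 1 is at most $\frac{320}{1400}+\frac3{200}\le\frac14$. Therefore

$$\Pr\nolimits_+\big([\overline W_T]_i\le\tfrac14\big)+\Pr\nolimits_-\big([\overline W_T]_i\ge-\tfrac14\big)\ \ge\ \Pr(Y_i\le0)+\Pr(Y_i\ge0)-\tfrac12\ \ge\ \tfrac12 .$$

On each event on the left, the squared error of weight $i$ is at least $\frac1{16}$. Averaging over $i$, the two values of $\mathrm{Err}$ sum to at least $\frac1{32}$. The second claim follows from $A\le C\delta^{-1}\log(2\Lambda NT)$ and $(1400(N+1))^{1/N}\le2800$. ∎

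### B.3 Proof of Theorem 3

Put $R:=\min\{\delta/4,\ \nu A^{-(N+1)}\}$. Fix a weight, and choose the problem whose optimum $\theta\in\{\pm\frac12\}$ is at distance at least $\frac12$ from that weight's initial value. Let $Z:=[\theta-R/20,\ \theta+R/20]$. We show that the weight ends in $Z$ with probability at most $\frac12$.

Suppose its cell on tile $0$ receives a nonempty train in round $t$. Condition on the seed and on everything through round $t$, except the step size of the last pulse of this train. The landing point $w$ is then uniform on an interval $I$, and the cells on the other tiles do not depend on it. Let $S(w)$ be the conditional probability that the cell receives no further pulse.

**Step 1: $S$ varies slowly near $\theta$.** Until another pulse arrives, the gradient signs are independent with mean $(w-\theta)/\nu$. So $S(w)$ is the probability that tile $0$ is sent no pulse when such signs drive all the remaining rounds.

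Apply Appendix A.2 to those rounds, with $G_t^\pm=\pm\sigma$ and with the current conductances as initial values. Follow Lemma 4 by a restriction $\mathcal R_{1/A}$, and use Lemma 3 with $j=1$ and $q=m$. Except with probability $e_0+4^{-m}\le2e_0$, the event of no further pulse has depth less than $m$. The overall free probability is $p_*/A=4mA^{-(N+1)}$.

For $|w-\theta|\le R$, we can generate the gradient signs by giving the free variables a common mean of magnitude at most $1/(4m)$. Relative to fair signs, this multiplies the probability of each leaf by a factor in $[\frac34,e^{1/4}]$. The ratio of these endpoints is less than $2$. Using (8) at both points gives, for all $w,w'\in[\theta-R,\theta+R]$,

$$S(w)\le2S(w')+5e_0 . \tag{9}$$

**Step 2: the last landing is not concentrated.** If the last pulse has polarity $s$ and starts from $v$, then $|I|=\delta|s-v|$. Suppose $I$ meets $Z$. Then $|s-v|\ge\frac14$, so $|I|\ge R$. Hence $I$ overlaps $[\theta-R,\theta+R]$ in length at least $R/2$, while $|Z|=R/10$. Averaging (9) over $w'$ in this overlap yields

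$$\mathbb E\big[\mathbf 1_Z(w)S(w)\big]\le\tfrac25\,\mathbb E[S(w)]+5e_0 .$$

This also holds when $I$ misses $Z$.

Remove the conditioning and sum over $t$. The events that round $t$ carries the last train are disjoint, and the weight starts outside $Z$. So it ends in $Z$ with probability at most $\frac25+5Te_0\le\frac12$. For every weight, the squared errors under $f_+$ and $f_-$ thus sum to at least $R^2/800$. Averaging over the weights proves the theorem. ∎

## C Proof of Theorem 4 and Corollary 1

### C.1 Proof of Lemma 1

Let $\Phi(p):=(1-p)^M$. If each leaf is $1$ with probability $p$, the alarm probability is the $d$-fold iterate $\Phi^{\circ d}(p)$.

Since $\Phi(e^{-k})\le e^{-k}$, we have $p_0\le e^{-k}$. Since $p_0\ge1-Mp_0$ and $3M\le e^{2k}$, we have $p_0\ge1/(M+1)\ge e^{-2k}$. The number of rounds $T_a$ for a gate of height $a$ satisfies $T_1=1+M$ and $T_a=1+M(T_{a-1}+1)$. Hence $T_d\le(3M)^d\le e^{2kd}$.

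The map $\Phi$ is decreasing and fixes $p_0$. By the sign in (7), $x\ge2\eta$ therefore gives an alarm probability of at least $p_0$.

For the other bound, use the coordinate $z=\log\frac p{1-p}-\log\frac{p_0}{1-p_0}$. In this coordinate, $\Phi$ has slope $-\psi(p)$, where

$$\psi(p)=\frac{Mp}{1-\Phi(p)}=\frac{M}{\sum_{a=0}^{M-1}(1-p)^a}$$

is increasing. For $p\ge p_0$,

$$\psi(p)\ge\frac{Mp_0}{1-p_0}\ge-M\log(1-p_0)=\log\frac1{p_0}\ge k . \tag{10}$$

For $p\le p_0$, two steps have slope

$$\psi(p)\,\psi(\Phi(p))\ \ge\ \psi(p)\,M\Phi(p)=\frac{M^2p}{(1-p)^{-M}-1}\ \ge\ \frac{M^2p_0^2}{1-p_0}\ \ge\ k^2 . \tag{11}$$

The middle inequality holds because $(1-p)^{-M}-1$ is convex and vanishes at $0$. The last one uses $-\log(1-p_0)\le p_0/\sqrt{1-p_0}$.

Let $x\le\eta$. If $d$ is even, the leaves have $z\le\log(1-\eta/2)\le-\eta/3$, and we apply (11) $d/2$ times. If $d$ is odd, they have $z\ge\log(1+\eta/2)\ge\eta/3$, and we apply (10) once and then (11) $(d-1)/2$ times. In both cases the root has $z\le-\eta k^d/3$. Its probability is at most $\frac{p_0}{1-p_0}e^{-\eta k^d/3}\le p_1$. ∎

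### C.2 Proof of Lemma 2

**Random trains reach every target.** Fix $y\in[-1,1]$, and condition on the $\ell$ pairs of pulse maps. By Assumption 2(b) and continuity, the ranges of $\phi_+$ and $\phi_-$ cover $[-1,1]$. Pulling $y$ back one pulse at a time gives a polarity sequence whose composite map has $y$ in its range. That range has diameter at most $2(1-\delta)^\ell\le r/\kappa$. So from any start, a random train lands within $r/\kappa$ of $y$ with probability at least $2^{-\ell}$.

**Two estimates.** We have $J_2\le3/(p_0r^2)$ and $J_1\le4\cdot2^\ell/(p_0r^4)$. Also $\eta k^d\ge9\ell$ and $\ell\ge2\log(4/r)$. Therefore

$$J_1p_1\le8\cdot2^\ell r^{-4}e^{-3\ell}\le1 . \tag{12}$$

Let $\pi(w)$ be the alarm probability of a trial at $w$. Call $w$ *far* if $|w-w^\circ|\ge2r$. For such $w$ and $s=\operatorname{sign}(w^\circ-w)$, optimality of $w^\circ$ and strong convexity give $-s\,\partial_if(w)\ge2\mu r=2\eta\sigma$. By Lemma 1,

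$$\pi(w)\ge p_0/2\qquad\text{for all far } w. \tag{13}$$

**Case 1: $\partial_if(w^\circ)=0$.** Call $w$ *near* if $|w-w^\circ|\le r/\kappa$. At a near point $|\partial_if|\le\eta\sigma$, so $\pi(w)\le p_1$.

Extend the search to $J_1$ trials, and let $\mathcal N$ be the expected number of alarms. Each alarm produces a near landing with probability at least $2^{-\ell}$. Each near landing except possibly the last is followed by an alarm raised from that near point. By (12),

$$2^{-\ell}\mathcal N\le1+J_1p_1\le2 .$$

Since $\tau$ is uniform, the point $w_\tau$ at which the search stops satisfies

$$\mathbb E\,\pi(w_\tau)=\mathcal N/J_1\le2r^2/J_2 .$$

By (13) and Markov's inequality, $w_\tau$ is far with probability at most $4r^2/(p_0J_2)\le2r^2$. The boundary check raises an alarm with probability at most $J_2\,\mathbb E\pi(w_\tau)\le2r^2$. So the final point is far with probability at most $4r^2$.

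**Case 2: $\partial_if(w^\circ)\ne0$.** Then $w^\circ$ is an endpoint. By symmetry take $w^\circ=1$, so that $\partial_if<0$ on $[-1,1]$. The boundary check raises an alarm with $s=-1$ with probability at most $J_2p_1\le J_2/J_1\le r^2$. An alarm with $s=+1$ leaves the weight within $r$ of $1$. The only other way to end far is to start the check far and raise no alarm. By (13), this has probability at most $(1-p_0/2)^{J_2}\le e^{-1/r^2}\le r^2$.

In both cases, $\mathbb E(w-w^\circ)^2\le4r^2+4\cdot4r^2=20r^2$. ∎

### C.3 Proof of Theorem 4

We follow the usual analysis of randomized coordinate descent (Nesterov, 2012). The argument only needs the minimizer to lie in $[-1,1]^D$.

Write $V(W):=f(W)-f(W^*)$ and $v:=W^*-W$. Let $W^{\circ,i}$ be the result of exact minimization over weight $i$ in $[-1,1]$. Moving that weight by $v_i/\kappa$ is feasible, so smoothness and strong convexity give

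$$\frac1D\sum_iV(W^{\circ,i})\le V(W)+\frac1{\kappa D}\Big(\langle\nabla f(W),v\rangle+\frac\mu2\|v\|^2\Big)\le\Big(1-\frac1{\kappa D}\Big)V(W).$$

Let $W'$ be the point actually produced. We have $|\partial_if(W^{\circ,i})|\le|\partial_if(W)|$. Smoothness and Young's inequality then give

$$V(W')\le V(W^{\circ,i})+\frac{(\partial_if(W))^2}{4\kappa L}+\frac32\kappa L\,(w-w^\circ)^2 .$$

Average over $i$, and use Lemma 2 and $\|\nabla f\|^2\le2LV$:

$$\mathbb E\,V(W')\le\Big(1-\frac1{2\kappa D}\Big)V(W)+30\kappa Lr^2 .$$

Initially $V\le2LD$. After $K$ iterations,

$$\mathrm{Err}\le\frac{2\,\mathbb EV}{\mu D}\le4\kappa e^{-K/(2\kappa D)}+120\kappa^3r^2\le\frac\epsilon2 .$$

There are at most $2KJ_1$ trials, each taking at most $2e^{2kN}$ rounds. Since $J_1\le4\cdot2^\ell e^{2k}r^{-4}$, the total is at most $16K2^\ell r^{-4}e^{4kN}$. Substituting (6) gives the stated bound. The schedule and all random choices come from the seed, so the algorithm has the form (4). ∎

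### C.4 Proof of Corollary 1

Part (a) follows from Theorems 2 and 4, since $B=\Theta(\nu)$ when the other parameters are fixed.

For the lower bound in (b), choose $\mu$ so that $\nu=1400(N+1)A^N/\delta$. By Theorem 2, the excess loss per weight is at least $\mu/128=\Omega(\sigma/\log^NT)$.

For the upper bound, put $\epsilon:=C'\nu/\log^NT$, where $C'$ is large in terms of the fixed parameters. If $\epsilon>1$, use $\overline W=W^{(0)}$ and send no pulses, which gives $\mathrm{Err}\le\frac94\le\frac94\epsilon$.

Otherwise $B=O(\nu/\epsilon)=O(\log^NT)/C'$. For large $C'$ and $T$, the exponential factor in Theorem 4 is at most $\sqrt T$. The remaining factor is polylogarithmic in $T$, because $\nu\ge2$. So Algorithm 1 finishes within $T$ rounds. In both cases the excess loss per weight is at most $\frac L2\mathrm{Err}=O(\mu\epsilon)=O(\sigma/\log^NT)$. ∎

## D Proof of Theorem 5

### D.1 The closed-loop algorithm

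Run Algorithm 1 with $k=2$ and $d=\lceil\log_2B\rceil$, but evaluate each test in a register $y\in\{0,\dots,d+1\}$. The register is stored in $b:=\lceil\log_2(d+2)\rceil$ cells, each set or clear. Write $[y_0\to y_1]$ for the instruction "if $y=y_0$, then write $y_1$". Define programs recursively:

- A leaf draws its value by (7), and executes $[0\to1]$ if the value is $1$.
- A gate of height $a$ runs the programs of its children, then $[0\to a+1]$, then $[a\to0]$.

The program of a node of height $a$ has two properties. It leaves any $y>a$ unchanged. Started from $y=0$, it ends at $a+1$ if the node has value $1$, and at $0$ otherwise. Both follow by induction on $a$: from $y=0$, the children leave $y=a$ if one of them has value $1$, and $y=0$ otherwise.

A test clears the register and runs the program of the root. Tile $0$ then reads whether $y=d+1$. With read-back, each instruction takes one round, and a test takes at most $(3M)^d$ rounds. The proof of Theorem 4 applies unchanged. It gives $\mathrm{Err}\le\epsilon/2$ within $T_c\le(D\kappa\nu/\epsilon)^{C_\delta}$ rounds, using $N=b\le\log_2\log(\kappa\nu/\epsilon)+C_\delta$ additional tiles. This proves (a).

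### D.2 Its open-loop simulation

Put

$$\lambda:=2\log(160T_c/\epsilon),\qquad\eta_0:=\frac1{4\nu},\qquad d_0:=\lceil\log_2(12\nu\lambda)\rceil .$$

Assign the tiles as follows.

| Tiles | Role |
|---|---|
| $0$ | main weight, with gain $1$ |
| $1$ | probe, with gain $\frac12$ |
| $2,\dots,b+1$ | register |
| $b+2$ | flag |
| $b+3,\dots,b+2+d_0$ | amplifier of Section 3.1, with $k=2$, depth $d_0$ and threshold $\eta_0$ |

Thus $N=b+2+d_0$, which satisfies the bound in (b).

First suppose that a train can drive a probe cell exactly to $\pm1$. All probe cells are driven to $-1$ at the start and rest there. We run the algorithm of Appendix D.1 on $W\mapsto f(W-\frac12\mathbf 1)$, whose minimizer lies in $[0,1]^D$. Its only operation that violates (4) is the check "$y=y_0$" inside an instruction. We replace that check by the following procedure.

Let $v=+1$ if $y=y_0$, and $v=-1$ otherwise. To produce one sample, draw a fresh fair sign $\chi$ from the seed. The probe cell of the active weight $i$ reads the register and is driven to $\chi v$. In the next round, the amplifier takes the sample $X=\chi g_i/\sigma$. This use of chopping (Rasch et al., 2024) cancels the unknown gradient at the current weight $w=W^{(0)}_i$:

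$$\mathbb EX=v\cdot\frac{\partial_if(w+\frac12)-\partial_if(w-\frac12)}{2\sigma}.$$

Here the other coordinates are held at their resting values. By strong convexity, the fraction is at least $1/(2\nu)=2\eta_0$. The register and tile $0$ do not change during the procedure, so the samples are independent.

Clear the flag, run $\lceil\lambda/p_0\rceil$ tests, and set the flag after any alarm. Since $\eta_02^{d_0}/3\ge\lambda$, Lemma 1 gives the following bounds.

- If $v=+1$, the flag stays clear with probability at most $e^{-\lambda}$.
- If $v=-1$, the flag is set with probability at most $4\lambda e^{-\lambda}$.

Both are at most $4e^{-\lambda/2}=\epsilon/(40T_c)$. Now return the probe to $-1$, and let the register execute the instruction by reading the flag. Every train depends only on the seed, the current gradient and higher-numbered tiles, so the algorithm is open-loop. All checks are correct except with probability $\epsilon/40$. The number of rounds is $T=O(T_c\lambda e^{4d_0})\le(D\kappa\nu/\epsilon)^{C_\delta}$.

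It remains to remove the assumption of exact saturation. Use probe trains of length $\ell'$. These leave each composite weight within $\xi:=(1-\delta)^{\ell'}$ of its ideal value. Gradients affect the algorithm only through the leaves (7), and each leaf probability changes by at most $L\sqrt D\,\xi/\sigma\le\kappa\sqrt D\,\xi$. Choose $\ell'=O(\delta^{-1}\log(DT\kappa/\epsilon))$ so that $T\kappa\sqrt D\,\xi\le\epsilon/40$.

The actual run and the closed-loop run can then be coupled so that tile $0$ agrees except with probability $\epsilon/20$. Every weight is always within $2$ of its optimum. Hence the failure event adds at most $4\cdot\epsilon/20$ to the error, and the final probe offset adds at most $4\xi\le\epsilon/10$. Altogether,

$$\mathrm{Err}\le\frac\epsilon2+\frac\epsilon5+\frac\epsilon{10}\le\epsilon,$$

which proves (b). ∎
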